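\documentclass[reqno]{amsart}

\usepackage{amssymb}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dx}{{\mathrm d}}

\title[The complex Mallat--Zeitouni inequality]{The Mallat--Zeitouni inequality for complex and multichannel Gaussian vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
The Gaussian measure of cubes and of their sections describes the largest coordinate of a Gaussian vector. Sharp comparisons for the subsequent order statistics are scarce. Mallat and Zeitouni conjectured that, among all orthonormal bases, the Karhunen--Lo\`eve basis minimizes the mean square error made by keeping only the $m$ largest coordinates of a centred real Gaussian vector. We prove the complex version of this conjecture: the inequality holds for all circularly symmetric Gaussian vectors in $\C^n$ and all $m$. We also prove it for $d\geq 2$ independent copies of a real Gaussian vector that are approximated on a common set of $m$ coordinates. For invertible covariance matrices we determine the equality cases. The original case of a single real vector is not settled here.
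\end{abstract}

\maketitle

\section{Introduction and results}
Let $\K$ be $\R$ or $\C$, and let $n\geq 2$ and $d\geq 1$. We regard $x\in\K^{n\times d}$ as a vector whose $n$ coordinates are its rows $x_1,\dots,x_n\in\K^d$. All norms $\|\cdot\|$ are Euclidean, and the inner product $\langle\cdot,\cdot\rangle$ is linear in its first argument. Let $x_{[1]}\geq\dots\geq x_{[n]}$ be the numbers $\|x_1\|^2,\dots,\|x_n\|^2$ in decreasing order. For $1\leq m<n$, let
\[
R_m(x)=\sum_{j=m+1}^n x_{[j]}
\]
be the squared distance from $x$ to the set of vectors with at most $m$ non-zero coordinates. Let $G$ be a random element of $\K^{n\times d}$ with density proportional to $e^{-\|x\|^2}$. Given a positive semidefinite matrix $\Sigma\in\K^{n\times n}$ with eigenvalues $\lambda_1\geq\dots\geq\lambda_n$, we put
\[
X=\Sigma^{1/2}G\quad\text{and}\quad Y=\operatorname{diag}(\lambda_1,\dots,\lambda_n)^{1/2}\,G.
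\]
The $d$ columns, or channels, of $X$ are independent copies of a centred Gaussian vector, which is circularly symmetric if $\K=\C$. The law of $Y$ is that of $X$ written in an eigenbasis of $\Sigma$, called a Karhunen--Lo\`eve basis.

The set $\{x\colon x_{[1]}\leq t\}$ is a cube if $\K=\R$ and $d=1$, and a polydisc if $\K=\C$ and $d=1$. If $\Sigma$ is an orthogonal projection, then $\Prob(X_{[1]}\leq t)$ is the Gaussian measure of a central section of this set. Barthe, Gu\'edon, Mendelson and Naor \cite{BGMN05} showed that the sections of the cube by coordinate subspaces have the least Gaussian measure, which extends Vaaler's theorem \cite{Va79}. Large Gaussian sections were studied by Zvavitch \cite{Zv08} and by K\"onig and Koldobsky \cite{KK13}. Fodor and Gonz\'alez Merino \cite{FG25} found the limit of the normalized Gaussian measure of the diagonal sections.

These results on cubes concern the largest coordinate of $X$ when $\Sigma$ is a projection. Mallat and Zeitouni \cite{MZ11}, in a note dating from 2000, conjectured that the coordinate position is extremal in the mean for every $\Sigma$ and for any number of largest coordinates. Their conjecture, stated for $\K=\R$ and $d=1$, is that
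\begin{equation}\label{eq:MZ}
\E R_m(X)\geq \E R_m(Y).
\end{equation}
It says that the Karhunen--Lo\`eve basis, which is optimal when the retained coordinates are fixed in advance, is still optimal when they are chosen after seeing the vector. Mallat and Zeitouni proved \eqref{eq:MZ} for $m=1$. They made the coordinates independent by \v{S}id\'ak's inequality \cite{Si67} and then applied a majorization inequality of Marshall and Proschan \cite{MP65}. An example of van Handel, reported in \cite{MZ11}, shows that the first step fails for $n=3$ and $m=2$. Litvak and Tikhomirov \cite{LT18} proved \eqref{eq:MZ} up to a universal constant factor. Gao, Ji and Liu \cite{GJL26} obtained an approximate version for the retained energy $\|X\|^2-R_m(X)$, with a factor that tends to $1$ as $m\to\infty$.

We prove the exact inequality \eqref{eq:MZ} whenever a coordinate has real dimension at least two, that is, when
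\begin{equation}\label{eq:cases}
\K=\C\text{ and }d\geq 1,\qquad\text{or}\qquad \K=\R\text{ and }d\geq 2.
\end{equation}
There is no restriction on $n$, $m$ or $\Sigma$, and the origin may be moved as well.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:cases}. Then, for every $1\leq m<n$ and $\mu\in\K^{n\times d}$,
\[
\E R_m(\mu+X)\geq \E R_m(Y).
\]
If $\Sigma$ is invertible, then equality holds if and only if $\mu=0$ and $\Sigma$ is diagonal.
\end{theorem}

For centred vectors, the same argument compares a larger class of functions of the order statistics.

\begin{theorem}\label{thm:convex}
Assume \eqref{eq:cases}. Let $\phi_1,\dots,\phi_n\colon[0,\infty)\to\R$ be continuous convex functions such that $\phi_j-\phi_{j+1}$ is non-decreasing for every $j<n$. Then
\[
\E\sum_{j=1}^n\phi_j(X_{[j]})\leq \E\sum_{j=1}^n\phi_j(Y_{[j]}),
\]
where the value $+\infty$ is allowed.
\end{theorem}

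For instance, take $\phi_j=0$ for $j\leq m$ and $\phi_j(t)=-t^{q/2}$ for $j>m$. This shows that, under \eqref{eq:cases}, the Karhunen--Lo\`eve basis also minimizes the expected $q$-th power of the $\ell_q$ error for $0<q\leq 2$. Theorem~\ref{thm:main} has the following consequences for sections and for Gaussian processes.

\begin{corollary}\label{cor:main}
\textup{(i)} Let $1\leq m\leq k$, and let $\theta$ be uniformly distributed on the unit sphere of a $k$-dimensional complex subspace of $\C^n$. Then
\[
\E\sum_{j=1}^m\theta_{[j]}\leq \frac mk\Bigl(1+\sum_{j=m+1}^k\frac1j\Bigr),
\]
with equality for coordinate subspaces.

\textup{(ii)} For a centred circularly symmetric Gaussian element of a separable complex Hilbert space, the mean square error of best $m$-term approximation is minimal, among all orthonormal bases, in an eigenbasis of the covariance operator.
\end{corollary}

Assumption \eqref{eq:cases} enters the proof through one scalar inequality, Lemma~\ref{lem:ball}(iii). That inequality is false for $\K=\R$ and $d=1$, so our argument does not decide the original conjecture.

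The proof is a Gaussian interpolation, a method that goes back to Slepian \cite{Sl62}. We raise the small eigenvalues of $\Sigma$ to a common level $s$. The noise added in this way is then cancelled by dividing by the Gaussian measure of centred balls, as in the normalization of the Gaussian cube in \cite{KK13,FG25}. Section~\ref{sec:ball} contains the estimates for a single coordinate, and Section~\ref{sec:projection} an inequality for orthogonal projections that controls the interaction of different coordinates. In Section~\ref{sec:interpolation} we deduce from them that the interpolation is monotone in $s$. The results stated above are derived in Section~\ref{sec:mainproof}.

\section{The Gaussian measure of a shifted ball}\label{sec:ball}
Let $2\nu$ be the real dimension of $\K^d$, so that \eqref{eq:cases} reads $\nu\geq1$. For an integer $a\geq 0$, $u>0$ and $y\geq 0$, let
\[
f_a(u)=\frac{u^{\nu+a-1}e^{-u}}{\Gamma(\nu+a)},\qquad F_a(u)=\int_0^uf_a(\tau)\,\dx\tau,\qquad \pi_a(y)=e^{-y}\frac{y^a}{a!}.
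\]
These functions satisfy
\begin{equation}\label{eq:gamma}
F_a-F_{a+1}=f_{a+1},\qquad uf_a=(\nu+a)f_{a+1},\qquad y\pi_a=(a+1)\pi_{a+1}.
\end{equation}
Let $g$ be a row of $G$, and let $z\in\K^d$ with $\|z\|^2=y$. By the classical Poisson expansion of the non-central chi-square distribution,
\[
F(y,u):=\Prob(\|z+g\|^2\leq u)=\sum_{a\geq0}\pi_a(y)F_a(u).
\]
We write $L=y\partial_y^2+\nu\partial_y$ and
\begin{gather*}
p=\frac F{F_0},\qquad \beta=\frac{uf_0}{F_0},\qquad \rho=\partial_uF=\sum_{a\geq0}\pi_af_a,\qquad \tilde\rho=\sum_{a\geq1}\pi_af_a,\\
D=\nu(F_0-F)+u(\rho-f_0).
\end{gather*}

\begin{lemma}\label{lem:ball}
Let $\nu\geq 1$, $y\geq0$ and $u>0$. Then the following hold.
\begin{enumerate}
\item[(i)] $0<p\leq1$, $\partial_up\geq0$ and $\tilde\rho\leq F_0-F$.
\item[(ii)] $\partial_uD=LF+uf_0$, and $D\to0$ as $u\to0$ or $u\to\infty$. Moreover, $D\geq u\tilde\rho$, with strict inequality if $y>0$.
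\item[(iii)] $y(\partial_yF)^2\leq u\rho\tilde\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
The ratio $\rho/f_0$ is a power series in $u$ with non-negative coefficients. It is therefore non-decreasing, and so is the ratio $F/F_0$ of the integrals. For $a\geq1$ we have $F_0-F_a\geq F_{a-1}-F_a=f_a$. Multiplying by $\pi_a$ and summing gives $F_0-F\geq\tilde\rho\geq 0$, which proves (i).

Termwise differentiation and \eqref{eq:gamma} give
\begin{equation}\label{eq:dy}
\partial_yF=-\sum_{a\geq0}\pi_af_{a+1},\qquad \partial_y^2F=\sum_{a\geq0}\pi_a(f_{a+1}-f_{a+2})=\sum_{a\geq 0}\pi_af_{a+2}',
\end{equation}
as well as
\[
u\rho-\nu F=\sum_{a\geq0}\pi_a(af_{a+1}-\nu F_{a+1})=\sum_{a\geq0}\pi_a(yf_{a+2}-\nu F_{a+1}).
\]
Hence $\partial_u(u\rho-\nu F)=LF$, and $u\rho-\nu F$ tends to $0$ as $u\to0$ and to $-\nu$ as $u\to\infty$. Since $D=u\rho-\nu F+\nu F_1$ and $\nu f_1=uf_0$, we obtain the first sentence of (ii). The second follows from
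\[
D=\sum_{a\geq1}\pi_a\bigl(\nu(F_0-F_a)+uf_a-\nu f_1\bigr)=u\tilde\rho+\nu\sum_{a\geq2}\pi_a(F_1-F_a).
\]

Finally, by \eqref{eq:dy}, the Cauchy--Schwarz inequality and \eqref{eq:gamma},
\[
y(\partial_yF)^2\leq \rho\sum_{a\geq0}y\pi_a\frac{f_{a+1}^2}{f_a}=u\rho\sum_{a\geq0}\frac{a+1}{a+\nu}\,\pi_{a+1}f_{a+1}\leq u\rho\tilde\rho,
\]
where the last step uses $\nu\geq1$.
\end{proof}

The ratio of the two sides of (iii) tends to $1/\nu$ as $y\to0$. Thus (iii) is sharp for one complex channel and fails for one real channel.

We also record a bound that will justify differentiation under integral signs. Let $h(y,u)=\sum_a\pi_a(1-F_{a+2})$. From $F_a\leq F_a/F_0\leq1$, \eqref{eq:gamma} and \eqref{eq:dy} we get the first inequality below, and from $1-F_a(u)\leq 2^{\nu+a}e^{-u/2}$ the second:
\begin{equation}\label{eq:bounds}
\begin{gathered}
\max\{\beta,\ 1-p,\ |\partial_yp|,\ |\partial_y^2p|\}\leq\nu h,\\
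h\leq2^{\nu+2}e^{y-u/2},\qquad \int_0^\infty h\,\dx u=\nu+2+y.
\end{gathered}
\end{equation}

\section{The projection estimate}\label{sec:projection}
All sets in this section are subsets of $\{1,\dots,n\}$, and $B^c$ is the complement of $B$. For numbers $r_1,\dots,r_n$, we write $r^B=\prod_{i\in B}r_i$ and $r(B)=\sum_{i\in B}r_i$. Let $P$ be an orthogonal projection of rank $k\geq1$ in $\K^n$, and let $Q=\mathrm{Id}-P$.

\begin{theorem}\label{thm:projection}
Let $1\leq N\leq k$ and $\beta\geq0$. For $1\leq i\leq n$, let $r_i,\ell_i\geq0$, $v_i\in(0,1]$ and $\theta_i\in\K^d$ satisfy
\begin{equation}\label{eq:hyp}
\|\theta_i\|^2\leq r_iv_i(\beta+\ell_i).
\end{equation}
Then
\begin{equation}\label{eq:projection}
\begin{split}
&\sum_{|A|=N-1}r^A\sum_{\substack{i,l\notin A\\ i\neq l}}Q_{il}\langle\theta_l,\theta_i\rangle\\
&\qquad\leq\sum_{|B|=N}r^B\sum_{i\in B}Q_{ii}\Bigl(\beta+v_i\bigl((k-N)\beta+\ell(B^c)\bigr)\Bigr).
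\end{split}
\end{equation}
\end{theorem}

Write $P=VV^*$, where $V\in\K^{n\times k}$ has orthonormal columns. For $|I|=k$, let $\delta_I$ be the squared modulus of the minor of $V$ with rows in $I$. For $|K|=k-1$, let $w^K_i$ be the determinant formed by the $i$-th row of $V$ followed by the rows in $K$. Thus $w^K_i=0$ for $i\in K$, and $|w^K_i|^2=\delta_{K\cup\{i\}}$ otherwise. The weights $\delta_I$ form the determinantal measure of $P$; see Lyons \cite{Ly03}. The next identities are standard, and we include their short proof.

\begin{lemma}\label{lem:CB}
For all $i$ and $l$,
\[
P_{il}=\sum_{|K|=k-1}w^K_i\,\overline{w^K_l}\qquad\text{and}\qquad Q_{ii}=\sum_{I\not\ni i}\delta_I.
\]
\end{lemma}

\begin{proof}
Expansion along the first row gives $w^K=Vc^K$, where $c^K\in\K^k$ is the vector of cofactors. By the Cauchy--Binet formula, the entries of $\sum_Kc^K(c^K)^*$ are the cofactors of $V^*V=\mathrm{Id}$. Hence this sum is the identity, and $\sum_Kw^K(w^K)^*=VV^*=P$. In particular, $P_{ii}=\sum_{I\ni i}\delta_I$. The Cauchy--Binet formula also gives $\sum_I\delta_I=1$, and the second identity follows.
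\end{proof}

\begin{lemma}\label{lem:vectors}
Let $\zeta_l\in\K^d$ and $v_l\in(0,1]$ for $l\in T$. Then
\[
-\sum_{\substack{i,l\in T\\ i\neq l}}\langle\zeta_l,\zeta_i\rangle\leq\sum_{l\in T}\frac{\min\{1,v(T\setminus\{l\})\}}{v_l}\,\|\zeta_l\|^2.
\]
\end{lemma}

\begin{proof}
We may assume that $|T|\geq2$. The left-hand side equals $\sum_l\|\zeta_l\|^2-\|\sum_l\zeta_l\|^2$. If $v_l\leq v(T\setminus\{l\})$ for every $l$, then all coefficients on the right are at least $1$, and we are done.

Otherwise, there is $j\in T$ with $v_j>R:=v(T\setminus\{j\})$. Let $S=\sum_{l\neq j}\zeta_l$. Then
\[
-2\operatorname{Re}\langle\zeta_j,S\rangle\leq\frac R{v_j}\|\zeta_j\|^2+\frac{v_j}R\|S\|^2\quad\text{and}\quad \|S\|^2\leq R\sum_{l\neq j}\frac{\|\zeta_l\|^2}{v_l}.
\]
Therefore the left-hand side is
\[
-2\operatorname{Re}\langle\zeta_j,S\rangle-\|S\|^2+\sum_{l\neq j}\|\zeta_l\|^2\leq\frac R{v_j}\|\zeta_j\|^2+\sum_{l\neq j}\frac{v_j-R+v_l}{v_l}\|\zeta_l\|^2.
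\]
It remains to note that $R<1$ and that $v_j-R+v_l\leq v_j\leq\min\{1,v(T\setminus\{l\})\}$ for $l\neq j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:projection}]
Increasing $r_i$ preserves \eqref{eq:hyp}, so by continuity we may assume that all $r_i$ are positive. Let $\zeta^K_l=\overline{w^K_l}\,\theta_l/r_l$. We group the terms on the left of \eqref{eq:projection} according to the set $C=A\cup\{i,l\}$. Since $Q_{il}=-P_{il}$ for $i\neq l$, Lemma~\ref{lem:CB} shows that the left-hand side equals
\[
\sum_{|C|=N+1}\ \sum_{|K|=k-1}r^C\biggl(-\sum_{\substack{i,l\in C\setminus K\\ i\neq l}}\langle\zeta^K_l,\zeta^K_i\rangle\biggr).
\]
We apply Lemma~\ref{lem:vectors} with $T=C\setminus K$. For $l\in T$, put $B=C\setminus\{l\}$ and $I=K\cup\{l\}$. Then $T\setminus\{l\}=B\setminus I$, and by \eqref{eq:hyp},
\[
r^C\,\frac{\|\zeta^K_l\|^2}{v_l}\leq r^B\delta_I(\beta+\ell_l).
\]
The triples $(C,K,l)$ correspond bijectively to the triples $(B,I,l)$ with $|B|=N$, $|I|=k$ and $l\in I\setminus B$. Hence the left-hand side of \eqref{eq:projection} is at most
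\[
\sum_{|B|=N}r^B\sum_{|I|=k}\delta_I\min\{1,v(B\setminus I)\}\sum_{l\in I\setminus B}(\beta+\ell_l).
\]
As $|I\setminus B|=|B\setminus I|+k-N$, we have
\begin{align*}
\min\{1,v(B\setminus I)\}\sum_{l\in I\setminus B}(\beta+\ell_l)&\leq|B\setminus I|\,\beta+v(B\setminus I)\bigl((k-N)\beta+\ell(B^c)\bigr)\\
&=\sum_{i\in B\setminus I}\Bigl(\beta+v_i\bigl((k-N)\beta+\ell(B^c)\bigr)\Bigr).
\end{align*}
Summing over $I$ with the second identity of Lemma~\ref{lem:CB} gives \eqref{eq:projection}.
\end{proof}

\section{The monotonicity of the interpolation}\label{sec:interpolation}
Throughout this section $\nu\geq1$, the matrix $\Sigma$ is invertible, and $\mu\in\K^{n\times d}$ is fixed. We also fix smooth convex functions $\phi_1,\dots,\phi_n$ on $[0,\infty)$ with bounded first and second derivatives, such that $\phi_j(0)=0$ and $\phi_1'\geq\dots\geq\phi_n'$. Let $\Phi_t(j)=\phi_1'(t)+\dots+\phi_j'(t)$, with $\Phi_t(0)=0$. Then
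\begin{equation}\label{eq:W}
W(x):=\sum_{j=1}^n\phi_j(x_{[j]})=\int_0^\infty\Phi_t\bigl(|\{i\colon\|x_i\|^2>t\}|\bigr)\,\dx t.
\end{equation}

Set $\lambda_{n+1}=\lambda_n$. Let $1\leq k\leq n$, $s\in[\lambda_{k+1},\lambda_k]$, $t>0$ and $u=t/s$. Let $\xi_1,\dots,\xi_n$ be independent $\{0,1\}$-valued random variables with
\[
\Prob(\xi_a=0)=F_0\bigl(t/\min\{s,\lambda_a\}\bigr).
\]
This probability equals $F_0(u)$ for $a\leq k$, and it does not depend on $s$ for $a>k$. Let $N_j=j+\xi_{j+1}+\dots+\xi_n$, and define
\[
\psi_k(j)=\E\,\Phi_t(N_j)\qquad\text{for }0\leq j\leq k.
\]
We extend $\psi_k$ to all integers $j>k$ by requiring it to be affine on $j\geq k-1$. The dependence on $s$ and $t$ is omitted from the notation.

For $x\in\K^{n\times d}$, let $z_i=x_i/\sqrt s$, $y_i=\|z_i\|^2$ and $p_i=p(y_i,u)$. Let $J_1,\dots,J_n$ be independent $\{0,1\}$-valued random variables with $\Prob(J_i=0)=p_i$, and let $J=J_1+\dots+J_n$. The interpolation is
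\[
U_{k,s}(x)=\int_0^\infty\E\,\psi_k(J)\,\dx t,\qquad \Theta_k(s)=\E\,U_{k,s}(Z_s),
\]
where
\[
Z_s=\mu+(\Sigma-s\,\mathrm{Id})_+^{1/2}\,G
\]
and $(\cdot)_+$ is the positive part of a Hermitian matrix.

\begin{theorem}\label{thm:monotone}
Suppose that $\lambda_{k+1}<\lambda_k$, and let $P$ be the spectral projection of $\Sigma$ belonging to $\lambda_1,\dots,\lambda_k$. Then $\Theta_k(\lambda_{k+1})\leq\Theta_k(\lambda_k)$. The inequality is strict if $P$ is not diagonal and $\lim_{t\to\infty}\phi_1'(t)>\phi_n'(0)$.
\end{theorem}

We first describe the differences of $\psi_k$. Let
\[
\omega(j)=\E\,\phi'_{N_{j+1}}(t)\quad\text{for }0\leq j\leq k-1,\qquad \omega(j)=\omega(k-1)\quad\text{for }j\geq k,
\]
and let $\sigma(j)=\omega(j)-\omega(j+1)$. In particular, $\sigma(j)=0$ for $j\geq k-1$. From now on, $F_0$, $f_0$ and $\beta$ are evaluated at $u=t/s$.

\begin{lemma}\label{lem:psi}
For every integer $j\geq0$,
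\begin{enumerate}
\item[(i)] $\psi_k(j+1)-\psi_k(j)=F_0\,\omega(j)$ and $\sigma(j)\geq0$, so that $\psi_k$ is concave;
\item[(ii)] $s\,\partial_s\psi_k(j)=(k-j)\beta F_0\,\omega(j)$;
\item[(iii)] $t\,\partial_t\omega(j)\geq(k-1-j)\beta\,\sigma(j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j\leq k-1$. We have $N_j=N_{j+1}-(1-\xi_{j+1})$, where $\xi_{j+1}$ is independent of $N_{j+1}$ and vanishes with probability $F_0$. This gives the identity in (i) for $j\leq k-1$, and the affine extension preserves it. In the same way, for $j\leq k-2$,
\begin{equation}\label{eq:sigma}
\sigma(j)=F_0\,\E\bigl(\phi'_{N_{j+2}-1}(t)-\phi'_{N_{j+2}}(t)\bigr)\geq0.
\end{equation}

For $j\leq k$, the number $\psi_k(j)$ depends on $s$ only through the laws of the $k-j$ identically distributed variables $\xi_{j+1},\dots,\xi_k$. Its derivative with respect to each of the probabilities $\Prob(\xi_a=1)=1-F_0$ is $\omega(j)$, and $s\,\partial_s(1-F_0)=uf_0=\beta F_0$. This proves (ii) for $j\leq k$. For $j>k$, we differentiate $\psi_k(j)=\psi_k(k)+(j-k)F_0\,\omega(k-1)$, in which only $F_0$ depends on $s$.

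The number $\omega(j)$ depends on $t$ through the functions $\phi_i'(t)$ and through the probabilities $\Prob(\xi_a=0)$. All of these are non-decreasing in $t$, and $\omega(j)$ is non-decreasing in each of them, because $\phi_1'\geq\dots\geq\phi_n'$. Hence every contribution to $t\,\partial_t\omega(j)$ is non-negative. If $j\leq k-2$, then by \eqref{eq:sigma} each of the $k-1-j$ variables $\xi_{j+2},\dots,\xi_k$ contributes $uf_0\,\sigma(j)/F_0=\beta\sigma(j)$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:monotone}]
Let $s\in(\lambda_{k+1},\lambda_k)$ and $Q=\mathrm{Id}-P$. We write
\[
\Psi=\E\,\psi_k(J),\qquad J^i=J-J_i,\qquad J^{il}=J-J_i-J_l,\qquad \kappa_i=\E\,\omega(J^i).
\]
The function $\Psi$ is affine in each $p_i$. By Lemma~\ref{lem:psi}(i), for $i\neq l$,
\begin{equation}\label{eq:dp}
\partial_{p_i}\Psi=-F_0\kappa_i,\qquad \partial_{p_l}\kappa_i=\E\,\sigma(J^{il}),\qquad \E\,\omega(J)=\kappa_i-(1-p_i)\E\,\sigma(J^i).
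\end{equation}

We begin with the derivative of $\Psi$ in $s$, for fixed $x$ and $t$. Let $L_i$ be the operator $L$ in the variable $y_i$. The function $F(y_i,u)=\Prob(\|x_i+\sqrt s\,g\|^2\leq t)$ solves the heat equation $\partial_sF=\frac14\Delta_{x_i}F$, that is, $s\,\partial_sF=L_iF$. Consequently, $s\,\partial_sp_i=L_ip_i+\beta p_i$. Using Lemma~\ref{lem:psi}(ii) and $\sum_ip_i\kappa_i=\E\bigl((n-J)\omega(J)\bigr)$, we get
\begin{equation}\label{eq:ds}
\begin{split}
s\,\partial_s\Psi&=\beta F_0\,\E\bigl((k-J)\omega(J)\bigr)-F_0\sum_i(L_ip_i+\beta p_i)\kappa_i\\
&=\sum_iL_i\Psi-(n-k)\beta F_0\,\E\,\omega(J).
\end{split}
\end{equation}
The function $\omega$ is bounded, and $|\Psi|$ is at most a constant times $\E(J+N_0)$. Hence \eqref{eq:bounds}, \eqref{eq:dp} and \eqref{eq:ds} show that $U_{k,s}(x)$ may be differentiated under the integral sign, once in $s$ and twice in $x$. They also show that $U_{k,s}$ and these derivatives grow at most polynomially in $x$, uniformly in $s$. In particular, $\Theta_k$ is continuous on $[\lambda_{k+1},\lambda_k]$.

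On the open interval we have $\partial_s(\Sigma-s\,\mathrm{Id})_+=-P$. The formula for differentiating a Gaussian expectation with respect to the covariance gives $s\,\Theta_k'(s)=\E\,\Omega(Z_s)$, where
\[
\Omega(x)=\int_0^\infty\Bigl(s\,\partial_s\Psi-\sum_iP_{ii}L_i\Psi-\sum_{i\neq l}P_{il}\langle z_l,z_i\rangle\,\partial_{y_i}\partial_{y_l}\Psi\Bigr)\,\dx t.
\]
We will show that $\Omega(x)\geq0$ for every $x$. Let $D_i$, $\rho_i$ and $\tilde\rho_i$ be the values of $D$, $\rho$ and $\tilde\rho$ at $(y_i,u)$. We insert \eqref{eq:ds} and use $n-k=\sum_iQ_{ii}$. By \eqref{eq:dp} and Lemma~\ref{lem:ball}(ii), the coefficient of $Q_{ii}$ is
\[
L_i\Psi-\beta F_0\,\E\,\omega(J)=-\kappa_i\,\partial_uD_i+\beta F_0(1-p_i)\E\,\sigma(J^i).
\]
Therefore
\begin{equation}\label{eq:Omega}
\Omega(x)=\int_0^\infty\Bigl(\sum_iQ_{ii}\bigl(-\kappa_i\,\partial_uD_i+\beta F_0(1-p_i)\E\,\sigma(J^i)\bigr)-H\Bigr)\,\dx t,
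\end{equation}
where
\[
H=F_0\sum_{i\neq l}Q_{il}\langle z_l,z_i\rangle\,(\partial_{y_i}p_i)(\partial_{y_l}p_l)\,\E\,\sigma(J^{il}).
\]

Next, we integrate by parts in $t$. Let $\ell_i=u\,\partial_up_i/p_i$, which is non-negative by Lemma~\ref{lem:ball}(i). By Lemma~\ref{lem:psi}(iii) and \eqref{eq:dp},
\begin{equation}\label{eq:kappa}
t\,\partial_t\kappa_i\geq\beta\,\E\bigl((k-1-J^i)\sigma(J^i)\bigr)+\sum_{l\neq i}\ell_lp_l\,\E\,\sigma(J^{il})\geq0.
\end{equation}
Thus $\kappa_i$ is bounded and non-decreasing in $t$. As $D_i$ vanishes at both ends of $(0,\infty)$,
\[
-\int_0^\infty\kappa_i\,\partial_uD_i\,\dx t=\int_0^\infty\tilde\rho_i\,t\,\partial_t\kappa_i\,\dx t+s\int_0^\infty(D_i-u\tilde\rho_i)\,\partial_t\kappa_i\,\dx t.
\]
We claim that, for every $t>0$,
\begin{equation}\label{eq:claim}
H\leq\sum_iQ_{ii}\bigl(\tilde\rho_i\,t\,\partial_t\kappa_i+\beta F_0(1-p_i)\E\,\sigma(J^i)\bigr).
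\end{equation}

To prove the claim, let $\Pi=p_1\cdots p_n$ and
\[
r_i=\frac{1-p_i}{p_i},\qquad \theta_i=\frac{\partial_{y_i}p_i}{p_i}\,z_i,\qquad v_i=\frac{\tilde\rho_i}{F_0(1-p_i)},
\]
with $v_i=1$ if $y_i=0$. In either case $\tilde\rho_i=F_0p_ir_iv_i$, and $v_i\in(0,1]$ by Lemma~\ref{lem:ball}(i). Since $F(y_i,u)=F_0p_i$, we have $u\rho_i/(F_0p_i)=\beta+\ell_i$. Hence Lemma~\ref{lem:ball}(iii) yields
\[
\|\theta_i\|^2\leq\frac{u\rho_i\tilde\rho_i}{(F_0p_i)^2}=r_iv_i(\beta+\ell_i),
\]
which is \eqref{eq:hyp}. The probability that $\{a\neq i\colon J_a=1\}$ is a given set $A\not\ni i$ equals $\Pi r^A/p_i$. Similarly, $\{a\neq i,l\colon J_a=1\}$ is a given set $A\not\ni i,l$ with probability $\Pi r^A/(p_ip_l)$. It follows that
\[
H=F_0\Pi\sum_{N=1}^{k-1}\sigma(N-1)\sum_{|A|=N-1}r^A\sum_{\substack{i,l\notin A\\ i\neq l}}Q_{il}\langle\theta_l,\theta_i\rangle.
\]
We expand \eqref{eq:kappa} and $\E\,\sigma(J^i)$ in the same way and put $B=A\cup\{i\}$. This shows that the right-hand side of \eqref{eq:claim} is at least
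\[
F_0\Pi\sum_{N=1}^{k-1}\sigma(N-1)\sum_{|B|=N}r^B\sum_{i\in B}Q_{ii}\Bigl(\beta+v_i\bigl((k-N)\beta+\ell(B^c)\bigr)\Bigr).
\]
As $\sigma\geq0$, the claim follows from Theorem~\ref{thm:projection}.

Combining \eqref{eq:Omega}, the integration by parts and \eqref{eq:claim}, we arrive at
\begin{equation}\label{eq:remainder}
\Omega(x)\geq s\sum_iQ_{ii}\int_0^\infty(D_i-u\tilde\rho_i)\,\partial_t\kappa_i\,\dx t.
\end{equation}
Every term on the right is non-negative by Lemma~\ref{lem:ball}(ii) and \eqref{eq:kappa}. Hence $\Theta_k'(s)\geq0$.

Finally, suppose that $P$ is not diagonal and that $\lim_{t\to\infty}\phi_1'(t)>\phi_n'(0)$. There is an index $i$ with $0<P_{ii}<1$. Then $Q_{ii}>0$, and the $i$-th row of $Z_s$ is almost surely non-zero, so that $D_i>u\tilde\rho_i$ for all $t$. The function $\kappa_i$ tends to $\phi_n'(0)$ as $t\to0$, and it has the same limit as $\phi_1'$ as $t\to\infty$. It is therefore not constant, and \eqref{eq:remainder} gives $\Theta_k'(s)>0$.
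\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:convex}}\label{sec:mainproof}
We keep the assumptions of Section~\ref{sec:interpolation} for the moment, and join the functions $\Theta_k$ together.

First, let $k<n$ and $s=\lambda_{k+1}$. Then $\psi_k$ and $\psi_{k+1}$ agree on $\{0,\dots,k\}$. Since $\psi_{k+1}$ is concave and $\psi_k$ is affine from $k-1$ on, we have $\psi_{k+1}\leq\psi_k$. Together with Theorem~\ref{thm:monotone}, this gives
\begin{equation}\label{eq:chain}
\Theta_{k+1}(\lambda_{k+1})\leq\Theta_k(\lambda_{k+1})\leq\Theta_k(\lambda_k),
\end{equation}
the second inequality being trivial if $\lambda_{k+1}=\lambda_k$.

Second, let $k=n$ and $s=\lambda_n$. Then the $\xi_a$ are identically distributed. Taking them independent of the $J_i$, we get $\E\,\psi_n(J)=\E\,\Phi_t(\sum_i\max\{J_i,\xi_i\})$. The variable $\max\{J_i,\xi_i\}$ vanishes with probability $F_0p_i=\Prob(\|x_i+\sqrt s\,g\|^2\leq t)$. Thus $U_{n,s}(x)=\E\,W(x+\sqrt s\,G)$ by \eqref{eq:W}. Adding the covariances gives
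\[
\Theta_n(\lambda_n)=\E\,W(\mu+X).
\]

Third, let $k=1$ and $s=\lambda_1$. Then $Z_s=\mu$ and $\psi_1(j)=\psi_1(0)+jF_0\,\omega(0)$. Moreover, $N_0$ has the same law as $|\{i\colon\|Y_i\|^2>t\}|$, so that $\int_0^\infty\psi_1(0)\,\dx t=\E\,W(Y)$. Therefore \eqref{eq:chain} yields
\begin{equation}\label{eq:final}
\E\,W(\mu+X)\leq\E\,W(Y)+\sum_{i=1}^n\int_0^\infty\omega(0)\Bigl(F_0\Bigl(\frac t{\lambda_1}\Bigr)-F\Bigl(\frac{\|\mu_i\|^2}{\lambda_1},\frac t{\lambda_1}\Bigr)\Bigr)\,\dx t.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both sides of the inequality are continuous in $\Sigma$, so we may assume that $\Sigma$ is invertible. Take $\phi_j(t)=t$ for $j\leq m$ and $\phi_j=0$ for $j>m$. Then $W(x)=\|x\|^2-R_m(x)$, and $\omega(0)=\Prob(N_1\leq m)<1$ because $m<n$. The difference $F_0-F$ in \eqref{eq:final} is non-negative, and its integral over $t$ is
\[
\E\|\mu_i+\sqrt{\lambda_1}\,g\|^2-\E\|\sqrt{\lambda_1}\,g\|^2=\|\mu_i\|^2.
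\]
Hence $\E\,W(\mu+X)\leq\E\,W(Y)+\|\mu\|^2$, with strict inequality if $\mu\neq0$. Subtracting this from $\E\|\mu+X\|^2=\E\|Y\|^2+\|\mu\|^2$ gives the required inequality.

If $\Sigma$ is not diagonal, then one of the projections $P$ in Theorem~\ref{thm:monotone} is not diagonal. As $\phi_1'=1$ and $\phi_n'=0$, the corresponding inequality in \eqref{eq:chain} is strict. If $\Sigma$ is diagonal and $\mu=0$, then $X$ has the law of $Y$ up to a permutation of the coordinates, and equality holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
After subtracting constants, we have $\phi_j(t)=\int_0^t\phi_j'(\tau)\,\dx\tau$. The right derivatives $\phi_j'$ are non-decreasing and satisfy $\phi_1'\geq\dots\geq\phi_n'$.

Suppose first that they are bounded. We replace $\phi_j'(t)$ by $\int_0^1\phi_j'(t+\varepsilon\tau)\chi(\tau)\,\dx\tau$, where $\chi$ is a smooth probability density supported in $(0,1)$, and we replace $\Sigma$ by $\Sigma+\varepsilon\,\mathrm{Id}$. Then \eqref{eq:final} applies with $\mu=0$, in which case its last term vanishes. The result follows by dominated convergence as $\varepsilon\to0$.

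In general, we replace $\phi_j'$ by $\min\{\max\{\phi_j',-M\},M'\}$, which preserves both monotonicity properties. As $M\to\infty$, the corresponding functions $\phi_j$ converge uniformly, because the negative part of $\phi_j'$ is integrable near $0$ and bounded elsewhere. We then let $M'\to\infty$ and use monotone convergence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
For (i), we may assume that $m<n$. Let $\K=\C$, $d=1$, and let $\Sigma$ be the projection onto the subspace. Then $X/\|X\|$ has the law of $\theta$ and is independent of $\|X\|$, and $\E\|X\|^2=k$. By Theorem~\ref{thm:main},
\[
k\,\E\sum_{j=1}^m\theta_{[j]}=\E\sum_{j=1}^mX_{[j]}\leq\E\sum_{j=1}^mY_{[j]},
\]
with equality for coordinate subspaces. The numbers $Y_{[1]},\dots,Y_{[k]}$ are the order statistics of $k$ independent standard exponential variables. Hence $\E\,Y_{[j]}=\sum_{i=j}^k1/i$, and summing over $j\leq m$ gives the stated bound.

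For (ii), we may assume that the space is infinite-dimensional. Let $\lambda_1\geq\lambda_2\geq\dots$ be the eigenvalues of the covariance operator, whose sum is finite, and fix an orthonormal basis. The mean square error equals $\sum_j\lambda_j$ minus the expected sum of the $m$ largest squared moduli of the coordinates. By the minimax principle, the $j$-th eigenvalue of the covariance matrix of the first $n$ coordinates is at most $\lambda_j$. Hence, by Theorem~\ref{thm:main}, the expected sum of the $m$ largest squared moduli among the first $n$ coordinates is at most the corresponding quantity for all coordinates in the eigenbasis. Letting $n\to\infty$ completes the proof.
\end{proof}

\end{document}
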